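# Optimal Parameter Design for General Objective Functions from the Unweighted Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the simplest objective function determines how fast distributed optimization can be. Consider all linear algorithms with constant parameters that transmit $m$ vectors per iteration, on graphs whose Laplacian eigenvalues lie in an arbitrary given compact set. Up to absolute constants, the optimal complexity for $\mu$-strongly convex, $L$-smooth objectives with $L\ge2\mu$ equals $\sqrt{L/\mu}$ times the optimal settling time for the unweighted sum of squares. Both directions are explicit transformations that preserve $m$. We obtain a general design method, and tight complexities on clustered spectra that are polylogarithmic in the network condition number.

**Keywords:** Distributed Optimization, Worst-Case Convergence Rate, Optimal Parameter Design, Graph Frequency, Positive Real Function

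## 1. Introduction

Many distributed optimization algorithms repeat one linear update with constant parameters. Examples are DIGing (Nedić et al., 2017), which transmits two vectors per iteration, and EXTRA (Shi et al., 2015), which transmits one. Tian, Chai and Xu (2026a) found the optimal parameters of DIGing for the unweighted sum of squares. They concluded that faster convergence requires a different iteration structure, and proposed this objective as a first step toward general ones. Tian et al. (2026b) then obtained exact rates for two gradient tracking structures on smooth strongly convex objectives.

Accelerated algorithms are usually measured by two condition numbers, $Q=L/\mu$ for the objectives and $\chi=\lambda_N/\lambda_2$ for the Laplacian. Scaman et al. (2017) proved that some graphs require on the order of $\sqrt{Q\chi}$ communication rounds per digit of accuracy. Kovalev et al. (2020) and Song et al. (2024) attain this order with gradient methods. These results do not identify the best rate for a given spectrum.

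Robust control provides tools for analysis (Lessard et al., 2016; Sundararajan et al., 2020) and synthesis (Zhang et al., 2024). Han (2019) combines centralized methods with consensus tracking. Closest in spirit to this paper, Van Scoy and Lessard (2022) factor distributed algorithms into an optimization method and a consensus estimator. Their factorization does not determine the achievable rate.

For average consensus, the whole spectrum is known to matter. One memory tap is optimal on an interval of eigenvalues, but more taps can help on other spectra (Sarlette, 2014; Yi et al., 2023). On a star with $N$ nodes, the protocol of Dai et al. (2021) has complexity of order $N^{1/3}$ instead of $N^{1/2}$. Such protocols may be unstable between the eigenvalues, so it is not evident that their advantage survives heterogeneous nonlinear gradients.

In this paper, we optimize over all iteration structures with constant parameters and $m$ messages per iteration. Let $T_m$ be the optimal complexity for general objectives, and let $S_m$ be the optimal settling time for the unweighted sum of squares. Theorem 1 states that, for $Q\ge 2$,

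$$T_m\asymp\sqrt{L/\mu}\;S_m ,$$

with constants independent of the spectrum, of $m$ and of $L/\mu$.

The upper bound turns any design for the sum of squares into a design for general objectives. Unlike an inner consensus loop, it adds no message to an iteration. The lower bound extracts from any optimization algorithm an averaging algorithm that is faster by a factor of order $\sqrt{L/\mu}$.

For $m=1$, Theorem 2 shows that the settling time may be replaced by the asymptotic rate, which is the criterion of Tian et al. (2026a). Theorem 3 evaluates the law. With one message, the optimal complexity is $\Theta(\sqrt Q\log^2\chi)$ for two spectral bands and $\Theta(\sqrt Q\log\chi)$ for two eigenvalues.

Our use of omitted values of transfer functions follows the gain margin method (Tannenbaum, 1980) and the theory of simultaneous stabilization (Blondel, 1994). Ugrinovskii et al. (2023) applied the former to centralized optimization.

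## 2. Preliminary

### 2.1 Problem Formulation and Notations

We study the problem

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^N f_i(x),\qquad f_i\in\mathcal F_{\mu,L},\tag{1}$$

where $\mathcal F_{\mu,L}$ is the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Its minimizer is $x^*$. The unweighted sum of squares is the case

$$f_i(x)=\tfrac12\|x-r_i\|^2,\qquad x^*=\tfrac1N\textstyle\sum_i r_i.\tag{2}$$

Bold letters stack the vectors of all agents. We write $\boldsymbol x^*=\mathbf 1\otimes x^*$, $g_i=\nabla f_i(x_i)$ and $J=\frac1N\mathbf 1\mathbf 1^T\otimes I_d$. Transfer functions use the delay variable $w=z^{-1}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

We use the weighted off-by-one inequality.

**Lemma 1** (Lessard et al., 2016). *Let $0<\nu<\mu/L$ and $0<\rho\le1$. For any sequence $\boldsymbol x(k)$, put $\boldsymbol y=\boldsymbol x-\boldsymbol g/L$. Let $\tilde{\boldsymbol x},\tilde{\boldsymbol y}$ be the deviations from the values at any reference point $\boldsymbol x^\circ$, with $\tilde{\boldsymbol y}(-1)=0$. Then, for every $\bar k$,*

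$$\sum_{k=0}^{\bar k}\rho^{-2k}\big\langle(1-\nu)\tilde{\boldsymbol x}(k)-\tilde{\boldsymbol y}(k),\ \tilde{\boldsymbol y}(k)-\rho^2\tilde{\boldsymbol y}(k-1)\big\rangle\ge0 .$$

### 2.2 Spectral Graph Theory

Let $\mathfrak G$ be a family of connected undirected weighted graphs. Let $E$ be the set of all nonzero eigenvalues of their Laplacians $\mathcal L$. We assume throughout that $E$ is a nonempty compact subset of $(0,\infty)$. Only the lower bound on $T_m$ needs the next assumption.

**Assumption 1.** Each $\lambda\in E$ is an eigenvalue of some graph in $\mathfrak G$ for which the orthogonal projector onto the $\lambda$-eigenspace has constant diagonal.

**Remark 1.** The family of all graphs with nonzero eigenvalues in $E$ satisfies Assumption 1, even for fixed $N$, because it contains the complete graph with weights $\lambda/N$. When $E$ is an interval, this is the family in Tian et al. (2026a). A single vertex-transitive graph also satisfies the assumption.

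## 3. Algorithms with constant parameters

An *$m$-message system* is a finite block diagram made of real gains, adders, unit delays and at most $m$ blocks $\mathcal L\otimes I_d$. Every directed cycle must contain a delay. Each Laplacian block costs every agent one broadcast of a vector in $\mathbb R^d$. The state is the content of the delays, whose number is unrestricted.

The system is *strict* if every path from input to output contains a delay. Its *isolated copy* replaces $\mathcal L$ by zero and sends no message.

Diagonalizing $\mathcal L$ gives a scalar system for each graph frequency $\lambda\in E\cup\{0\}$. If its state matrix is $A(\lambda)$, its characteristic polynomial is $\Delta(w,\lambda)=\det(I-wA(\lambda))$. This polynomial has degree at most $m$ in $\lambda$. Characteristic polynomials multiply in a series connection, and closing a loop multiplies them by the return difference.

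A sequence *converges at rate* $\gamma\in(0,1)$ if its distance to its limit is $O(\rho^k)$ for every $\rho>\gamma$.

**Definition 1.** An *algorithm* is a strict $m$-message system with input $\boldsymbol g$ and output $\boldsymbol x$. It has worst-case rate $\gamma$ if, for all graphs in $\mathfrak G$, all $d$ and all $f_i\in\mathcal F_{\mu,L}$,

1. the state converges at rate $\gamma$ from every initial state;
2. $\boldsymbol x(k)\to\boldsymbol x^*$ from the zero state.

Let $T_m(\mathfrak G,Q)$ be the infimum of $1/(1-\gamma)$ over all algorithms.

The first condition excludes slow hidden modes but allows a wrong initialization to produce a wrong limit. For example, DIGing is a strict 2-message system. Its states are $\boldsymbol x$ and the difference between the gradient tracker and $\boldsymbol g$.

For problem (2) we have $r_i=x_i-g_i$, so an algorithm becomes a linear system with constant input $\boldsymbol r$.

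**Definition 2.** A *solver* of (2) is an $m$-message system with constant input $\boldsymbol r$ and output $\boldsymbol x$. It has settling time $\tau\ge1$ if, for all graphs in $\mathfrak G$ and all $\boldsymbol r$,

1. the state converges at rate $e^{-1/\tau}$ from every initial state;
2. $\|\boldsymbol x(k)-\boldsymbol x^*\|\le2e^{-k/\tau}\|\boldsymbol r\|$ from the zero state.

The infimum of $\tau$ depends on $\mathfrak G$ only through $E$, and we denote it by $S_m(E)$.

## 4. Convergence analysis and optimal parameter design

### 4.1 Problem Transformation and Decomposition

We first transform an algorithm into a solver. Let the algorithm have worst-case rate $\gamma$, and let $G_\lambda(w)$ be its transfer function from $g$ to $x$. For $Q>1$, define

$$Z_\lambda=\frac{1-\mu G_\lambda}{1-LG_\lambda},\qquad R_\lambda=\frac{Z_\lambda}{Z_0}.$$

Heterogeneous objectives couple the frequencies $0$ and $\lambda$, which restricts the values of $R_\lambda$.

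**Lemma 2.** *Under Assumption 1, for each $\lambda\in E$ the function $R_\lambda$ is holomorphic in $|w|<1/\gamma$ and omits $(-\infty,0]$ there. Moreover, $R_\lambda(0)=1$ and $R_\lambda(1)=Q$.*

*Proof.* For $h\in\{\mu,L\}$, the loop $g=hx$ has characteristic polynomial $\Delta_h=\Delta\,(1-hG_\lambda)$. By Definition 1, its only possible zero in the disc is $w=1$. Hence $Z_\lambda=\Delta_\mu/\Delta_L$ is finite and nonzero elsewhere in the disc, for all $\lambda\in E\cup\{0\}$. Strictness gives $Z_\lambda(0)=1$.

For $f_i=\frac L2(x-r_i)^2$, the transfer function from $r$ to $x$ is $-LG_\lambda/(1-LG_\lambda)$. By the final value theorem, its value at $w=1$ is $1$ for $\lambda=0$ and $0$ for $\lambda\in E$. Thus $G_0(1)=\infty$ and $G_\lambda(1)=0$, which gives $R_\lambda(1)=Q$.

Suppose that $R_\lambda(w_0)=-b<0$ at a point of the disc. Then $w_0\ne0,1$. Take the graph and projector $\Pi$ of Assumption 1, and set $d=N+1$. Let $\Pi_i$ be the $i$th row of $\Pi$, and define

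$$e_i=(\alpha,\Pi_i),\qquad \alpha^2=b\,\Pi_{ii}.$$

The number $\alpha$ does not depend on $i$. So the first coordinate of $\boldsymbol e$ has graph frequency $0$, and the others have frequency $\lambda$.

Close the loop by $\boldsymbol g(k)=L\boldsymbol x(k)+w_0^{-k}\boldsymbol e$. Since $\Delta_L$ does not vanish at $w_0$, there is a complex trajectory proportional to $w_0^{-k}$. Its amplitudes satisfy

$$g_i-Lx_i=e_i,\qquad g_i-\mu x_i=p_i:=Z_0(w_0)\,(\alpha,-b\Pi_i).$$

As $\|\Pi_i\|^2=\Pi_{ii}$, the vector $p_i$ is orthogonal to the real vector $e_i$. Let $H_i$ be the real symmetric matrix that equals $\mu$ on $e_i$ and $L$ on its orthogonal complement. Then

$$x_i=\frac{p_i-e_i}{L-\mu}\ne0,\qquad H_ix_i=\frac{Lp_i-\mu e_i}{L-\mu}=g_i .$$

The real and imaginary parts of the trajectory are therefore runs of the algorithm on $f_i=\frac12x^TH_ix$. Since $|1/w_0|>\gamma$ and $w_0\neq1$, they cannot both converge at rate $\gamma$. This is a contradiction. ∎

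The next lemma shows that a filter which acts like a well-conditioned Laplacian near $w=1$ yields a solver.

**Lemma 3.** *Let $\tau\ge1$ and $0<c_0\le1$. Consider a strict $m$-message system whose characteristic polynomials have no zero in $|w|\le1+1/\tau$ for $\lambda\in E\cup\{0\}$. Suppose that its transfer functions satisfy $K_0\equiv0$ and, on that disc,*

$$K_\lambda(1)\ge c_0,\qquad |K_\lambda(w)-K_\lambda(1)|\le\tau|1-w|\qquad(\lambda\in E).$$

*Then adding two delays gives a solver with settling time at most $17\tau/c_0$.*

*Proof.* Put $\beta=1/(2\tau)$, $\beta'=c_0\beta/4$ and $\varrho=1+\beta'/2$. Define the solver by

$$\boldsymbol u=\boldsymbol r-\frac{\beta}{1-w}K\boldsymbol u,\qquad \boldsymbol x=\boldsymbol r+\frac{\beta'}{1+\beta'-w}(\boldsymbol u-\boldsymbol r).$$

At frequency $0$, the zero state gives $x(k)=r$. At frequency $\lambda\in E$, the step response has generating function

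$$\frac1{1+\beta'-w}+\frac{\beta'}{(1+\beta'-w)D_\lambda},\qquad D_\lambda=1-w+\beta K_\lambda .\tag{3}$$

Let $b=\beta K_\lambda(1)\ge4\beta'$. On $|w|\le\varrho$ we have $|1-w|\le|1+b-w|$, and so $|D_\lambda|\ge\frac12|1+b-w|$.

For $a\ge\beta'$, the mean of $|1+a-w|^{-2}$ on $|w|=\varrho$ is $((1+a)^2-\varrho^2)^{-1}\le1/a$. By Cauchy's formula and the Cauchy–Schwarz inequality, the $k$th coefficient of the second term in (3) has modulus at most $2\sqrt{\beta'/b}\,\varrho^{-k}\le\varrho^{-k}$. The first term obeys the same bound. Hence the error is at most $2\varrho^{-k}\|\boldsymbol r\|$.

The characteristic polynomial gains the factors $D_\lambda$ and $1-w/(1+\beta')$. For $\lambda\in E$ they have no zero in $|w|\le\varrho$. At $\lambda=0$ the integrator receives only the decaying free response of $K$. Thus the state always converges at rate $1/\varrho$. Finally, $1/\log\varrho\le17\tau/c_0$. ∎

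**Lemma 4.** *Let Assumption 1 hold and $Q\ge2$. An $m$-message algorithm with $n$ delays and worst-case rate $\gamma$ yields an $m$-message solver with $2n+2$ delays and settling time at most*

$$\frac{4250}{(1-\gamma)\sqrt Q}.$$

*Proof.* The plan is to realize $(R_\lambda-1)/(R_\lambda+1)$, damp its delays, and apply Lemma 3.

*Realization.* Let $G^h_\lambda=G_\lambda/(1-hG_\lambda)$, which is the transfer function from $e$ to $x$ in the loop $g=hx+e$. Then

$$R_\lambda=\big(1+(L-\mu)G^L_\lambda\big)\big(1-(L-\mu)G_0^\mu\big).$$

One copy of the algorithm and one isolated copy therefore realize $R_\lambda-1$ as a strict $m$-message system. A feedback loop around it realizes

$$\frac{R_\lambda-1}{R_\lambda+1}=1-\Psi_\lambda,\qquad \Psi_\lambda=\frac2{1+R_\lambda}.$$

The characteristic polynomial is $\Delta_L(w,\lambda)\Delta_\mu(w,0)(1+R_\lambda)/2$. It has no zero in $|w|<1$, by Lemma 2 and $R_0\equiv1$.

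*Estimates.* Fix $\lambda\in E$, and use the coordinates $\zeta=\gamma w$ and $s=(1-\zeta)/(1+\zeta)$. By Lemma 2, $\phi(s)=\sqrt{R_\lambda}$ maps the right half-plane into itself and is real on the positive axis. The Schwarz–Pick lemma gives two facts: $|\arg\phi(s)|\le|\arg s|$, and $s\phi(s)$ is nondecreasing for $s>0$.

Let $s_1=(1-\gamma)/(1+\gamma)$. Since $\phi(s_1)=\sqrt Q$ and $\phi(1)=1$, we have $s_1\sqrt Q\le1$. Set

$$s_0=\tfrac45s_1\sqrt Q,\qquad \zeta_0=\frac{1-s_0}{1+s_0},\qquad \epsilon=1-\zeta_0\ge s_0 .$$

Then $1.13\,s_1\le s_0\le4/5$ and $\phi(s_0)\ge5/4$. Regarding $\Psi_\lambda$ as a function of $\zeta$, we get $0<\Psi_\lambda(\zeta_0)\le4/5$.

Also $|1+\phi^2|=|\phi-i||\phi+i|\ge\cos\arg\phi$, so

$$|\Psi_\lambda(\zeta)|\le\frac{2|s|}{\operatorname{Re}s}\le\frac{2|1-\zeta|}{1-|\zeta|}.$$

On the circle $|\zeta|=1-\epsilon/2$ we have $|\zeta-\zeta_0|\ge\epsilon/2$ and $|1-\zeta|\le3|\zeta-\zeta_0|$. Therefore

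$$|\Psi_\lambda(\zeta)-\Psi_\lambda(\zeta_0)|\le14|\zeta-\zeta_0|/\epsilon\tag{4}$$

on that circle. By the maximum principle, (4) also holds inside it.

*Damping.* Insert the gain $\theta=\zeta_0/\gamma$ after every delay. The transfer function becomes $K_\lambda(w)=1-\Psi_\lambda(\zeta_0w)$, and $K_0\equiv0$. The characteristic polynomials have no zero in $|w|<1/\theta$, where

$$1/\theta-1\ge\gamma-\zeta_0\ge(s_0-s_1)/2>s_0/20 .$$

By (4), Lemma 3 applies with $\tau=20/s_0$ and $c_0=1/5$. The settling time is at most $1700/s_0$, which proves the claim. ∎

### 4.2 Optimal Parameter Design

We now transform a solver into an algorithm. Let the solver have settling time $\tau$ and transfer functions $\Phi_\lambda$. Together with its isolated copy, it realizes

$$K_\lambda=w(\Phi_0-\Phi_\lambda),\qquad K_0\equiv0 .$$

For $\lambda\in E$, the Taylor coefficients of $\Phi_\lambda/(1-w)$ and $(\Phi_0-1)/(1-w)$ are bounded by $2e^{-k/\tau}$. Since $\sum_k e^{-k/(2\tau)}\le3\tau$, we obtain

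$$|1-K_\lambda(w)|\le21\tau|1-w|\qquad\big(|w|\le e^{1/(2\tau)},\ \lambda\in E\big).\tag{5}$$

Choose

$$\eta=\frac1{8000\tau},\qquad\delta=\frac{\eta}{2\sqrt Q},\qquad a=(1+\eta)^2,\qquad\sigma=1-(1-\delta)w,$$

and define two local filters

$$U(w)=\frac{a\sigma}{(\sigma+\eta)^2},\qquad V(w)=a\Big(\frac{2/3}{\sigma}+\frac{1/3}{\sigma+6\eta}\Big).$$

Define $\rho>0$, $\nu$ and $M$ by

$$1-\rho^2=\frac1{V(1)},\qquad\nu=\frac{U(1)}{V(1)},\qquad M=1-\rho^2w .$$

The algorithm is

$$\boldsymbol y=\boldsymbol x-\boldsymbol g/L,\qquad \boldsymbol x=F\boldsymbol y,\qquad F=\frac{1-MU}{1-\nu}-\frac{M(V-U)}{1-\nu}\,K .\tag{6}$$

The two local filters in $F$ have orders at most two and four. The first vanishes at $w=0$ and $K$ is strict, so (6) is an $m$-message algorithm. If the solver has $n$ delays, then (6) needs at most $2n+7$.

**Lemma 5.** *For every family $\mathfrak G$ and every $Q\ge1$, algorithm (6) has worst-case rate*

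$$\rho\le1-\frac1{32000\,\tau\sqrt Q}.$$

*From the zero state, $\|\boldsymbol x(k)-\boldsymbol x^*\|\le(C\tau Q)^C\rho^k\|\boldsymbol y^*\|$, where $y_i^*=x^*-\nabla f_i(x^*)/L$.*

*Proof.* *Parameters.* At $w=1$ we have $\sigma=\delta$, so

$$1-\rho^2=\frac{\delta(\delta+6\eta)}{a(\delta+4\eta)}\in\Big[\delta,\frac32\delta\Big],\qquad \nu=\frac{\delta^2(\delta+6\eta)}{(\delta+\eta)^2(\delta+4\eta)}\le\frac3{8Q}.$$

Hence $1-\frac45\delta\le\rho\le1-\frac12\delta$, which gives the stated bound on $\rho$. On $|w|\le1/\rho$, inequality (5) holds, and

$$\operatorname{Re}\sigma\ge\frac\delta5,\qquad |\sigma|\le 2,\qquad|1-w|=\frac{|\sigma-\delta|}{1-\delta}\le7|\sigma| .$$

*Positivity.* Put $P_\lambda=U+K_\lambda(V-U)$, so that $(1-\nu)F_\lambda=1-MP_\lambda$. We claim that

$$\operatorname{Re}P_\lambda\ge c\,\delta^3\qquad\big(|w|\le1/\rho,\ \lambda\in E\cup\{0\}\big).\tag{7}$$

For $\lambda=0$ we have $P_0=U$ and $a/U=\sigma+2\eta+\eta^2/\sigma$. Thus $\operatorname{Re}U\ge2\eta|U|^2/a\ge c\delta^3$.

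For $\lambda\in E$, write $P_\lambda=V-(1-K_\lambda)(V-U)$. We have $\operatorname{Re}V\ge2a\eta/|\sigma+6\eta|^2$ and

$$|V-U|=\frac{a\eta^2|9\sigma+4\eta|}{|\sigma||\sigma+6\eta||\sigma+\eta|^2}\le\frac{54a\eta^2}{|\sigma||\sigma+6\eta|^2}.$$

By (5), $|1-K_\lambda|\le147\tau|\sigma|$. Since $147\cdot54\,\tau\eta<1$, it follows that $\operatorname{Re}P_\lambda\ge a\eta/|\sigma+6\eta|^2$. This proves (7).

*Equilibrium.* By construction, $F_0(1)=1$ and $F_\lambda(1)=0$ for $\lambda\in E$. So the static gain of $F$ is $J$. Under any constant input, the state of $F$ converges at rate $1-\delta<\rho$. This follows from Definition 2 and the location of the poles of $U$ and $V$.

Fix an initial state, and let $\boldsymbol b$ be the limit of the free response of $F$. By strong convexity, there is a unique $u\in\mathbb R^d$ with

$$\textstyle\sum_i\nabla f_i(b_i+u)=L\sum_ib_i .$$

The point $\boldsymbol x^\circ=\boldsymbol b+\mathbf 1\otimes u$ satisfies $\boldsymbol x^\circ=J\boldsymbol y^\circ+\boldsymbol b$. For the zero state, $\boldsymbol b=0$ and $\boldsymbol x^\circ=\boldsymbol x^*$.

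The deviations from this point satisfy $\tilde{\boldsymbol x}=F\tilde{\boldsymbol y}+\boldsymbol e$. Here $F$ acts from the zero state, and $\boldsymbol e$ is the transient caused by the initial state and the constant input $\boldsymbol y^\circ$. In particular,

$$\|\boldsymbol e\|_\rho^2:=\textstyle\sum_k\rho^{-2k}\|\boldsymbol e(k)\|^2<\infty .$$

*Convergence.* Put $\boldsymbol q=M\tilde{\boldsymbol y}$. Then

$$(1-\nu)\tilde{\boldsymbol x}-\tilde{\boldsymbol y}=-P\boldsymbol q+(1-\nu)\boldsymbol e .$$

Let $\boldsymbol q'$ be $\boldsymbol q$ truncated after time $\bar k$. Parseval's identity and (7), followed by causality and Lemma 1, give

$$c\delta^3\|\boldsymbol q'\|_\rho^2\le\langle P\boldsymbol q',\boldsymbol q'\rangle_\rho\le\|\boldsymbol e\|_\rho\|\boldsymbol q'\|_\rho .$$

Letting $\bar k\to\infty$ yields $\|\boldsymbol q\|_\rho\le C\delta^{-3}\|\boldsymbol e\|_\rho$. Since $|M|\ge1-\rho$ on the disc, $\|\tilde{\boldsymbol y}\|_\rho\le C\delta^{-4}\|\boldsymbol e\|_\rho$.

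The input of $F$ is thus $\boldsymbol y^\circ+O(\rho^k)$, and the powers of its state matrix converge at a rate below $\rho$. Hence the state converges at rate $\rho$, and $\boldsymbol x(k)\to\boldsymbol x^\circ$.

From the zero state, $\boldsymbol e$ has generating function $(F(w)-J)\boldsymbol y^*/(1-w)$. On $|w|=1/\rho$, both $\|F\|$ and $1/|1-w|$ are at most $C/\delta$. This gives the polynomial prefactor. ∎

Lemmas 4 and 5 give the main result.

**Theorem 1.** *Let Assumption 1 hold. For every $m\ge1$ and every $Q=L/\mu\ge2$,*

$$\frac{1}{4250}\sqrt Q\;S_m(E)\ \le\ T_m(\mathfrak G,Q)\ \le\ 32000\sqrt Q\;S_m(E).$$

*The upper bound holds without Assumption 1 and is obtained by algorithm (6). The lower bound already holds for quadratic objectives.*

*Proof.* Apply Lemma 4 to every algorithm and Lemma 5 to every solver, and take infima. ∎

**Remark 2.** The constants have not been optimized. Each transformation at most doubles the number of delays and adds at most seven. So the reduction also respects a memory budget, up to this change.

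### 4.3 Asymptotic Rates and Explicit Formulas

Cutting the Laplacian block of a one-message system shows that

$$\Phi_\lambda-\Phi_0=\frac{\lambda B}{1-\lambda\Theta},\qquad\Delta(w,\lambda)=\Delta(w,0)(1-\lambda\Theta),\tag{8}$$

where $B,\Theta$ are rational functions of $w$ and $\Theta(0)=0$. The next lemma builds solvers from functions of this form.

**Lemma 6.** *Let $\tau,C_0\ge1$. Let $B,\Theta$ be holomorphic near the disc $|w|\le1+1/\tau$, real on the real axis, and zero at $w=0$. Suppose that, for all $\lambda\in E$, the function $1-\lambda\Theta$ has no zero on the disc, and $K_\lambda=\lambda B/(1-\lambda\Theta)$ satisfies $|K_\lambda|\le C_0$ there and $K_\lambda(1)\ge1/C_0$. Then $S_1(E)\le CC_0^2\tau$.*

*Proof.* Since $E$ is compact, sufficiently long Taylor polynomials of $B,\Theta$ satisfy the hypotheses with $2C_0$ in place of $C_0$. For an input $\boldsymbol u$, the recursion $\boldsymbol v=(\mathcal L\otimes I_d)(\boldsymbol u+\Theta\boldsymbol v)$ with output $B\boldsymbol v$ realizes $K_\lambda$. Its characteristic polynomial is $1-\lambda\Theta$. The maximum principle gives $|K_\lambda(w)-K_\lambda(1)|\le4C_0\tau|1-w|$, so Lemma 3 applies. ∎

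Let $\gamma^*(E)$ be the optimal asymptotic rate for (2) with one message. That is, the state must converge at rate $\gamma$ from every initial state, and $\boldsymbol x(k)\to\boldsymbol x^*$ from the zero state. No bound is placed on the transient. We show that this freedom gains at most a constant factor.

**Theorem 2.** *For every $E$, we have $S_1(E)\asymp1/(1-\gamma^*(E))$. Consequently, under Assumption 1 and for $Q\ge2$,*

$$T_1(\mathfrak G,Q)\asymp\frac{\sqrt Q}{1-\gamma^*(E)} .$$

*Proof.* A solver with settling time $\tau$ gives $1/(1-\gamma^*)\le2\tau$. For the converse, scale $E$ so that $\min E=1$ and $\max E=\chi$. If $\chi<2$, iterating $I-\mathcal L/\chi$ gives $S_1\le C$. So let $\chi\ge2$, and take a solver with asymptotic rate $\gamma$.

Let $\Omega=\mathbb C\setminus\{1/\lambda:\lambda\in E\}$, equipped with its hyperbolic metric of curvature $-1$. We use the bound of Hempel (1979): the hyperbolic density of $\mathbb C\setminus\{0,1\}$ at $v$ is at least

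$$\frac1{|v|\,\big(\,|\log|v||+5\big)}.\tag{9}$$

*Step 1: the length of $[-1,0]$ in $\Omega$.* By (8), $(\Theta-1/\lambda)/B\to1$ as $w\to1$, for both $\lambda=1$ and $\lambda=\chi$. Subtracting shows that $B$ has a pole at $1$, and hence so does $\Theta$.

Use the coordinate $t=\gamma(1-w)/(1-\gamma^2w)$ on $|w|<1/\gamma$. By (8), $\Theta$ maps $0<|t|<1$ holomorphically into $\Omega$. It has a pole at $t=0$ and vanishes at $t=\gamma$. On $(0,\gamma]$ it is real and omits $1$, so it equals $-1$ at some $t_0\in(0,\gamma)$.

By the argument principle, the image of $|t|=t_0$ winds around $1$. This image passes through $-1$, so its hyperbolic length is at least $c$, by (9) applied to $\mathbb C\setminus\{1/\chi,1\}\supseteq\Omega$. The circle has length $2\pi/\log(1/t_0)$ in the punctured disc. Holomorphic maps do not increase hyperbolic length, so $\log(1/t_0)\le C$.

Denote the hyperbolic length of $[-1,0]$ by $\log X$. The image of $[t_0,\gamma]$ covers this segment, and therefore

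$$X\le\frac{\log(1/t_0)}{\log(1/\gamma)}\le\frac C{1-\gamma}.$$

*Step 2: a bounded filter.* Let $\psi(s)$ be the universal covering of $\Omega$ by $\operatorname{Re}s>0$, with $\psi(1)=-1$ and $\psi'(1)>0$. It is real on the positive axis, and $\psi(X)=0$. Since $\Omega$ contains the left half-plane, $\psi'(1)\ge1$.

Given $\lambda\in E$, choose $\lambda'\in\{1,\chi\}$ with $|1/\lambda'-1/\lambda|\ge1/4$. The function

$$v=\frac{\psi-1/\lambda}{1/\lambda'-1/\lambda}$$

omits $0$ and $1$, and $1\le|v(1)|\le8$. By (9), $|v'/v|\le(|\log|v||+5)/\operatorname{Re}s$. Integration along the hyperbolic geodesic from $1$ to $s$ gives

$$|\log|v(s)||+5\le8|s+1|^2/\operatorname{Re}s .$$

Thus $|v'/v|\le C|s|^2$ for $\operatorname{Re}s\ge1/2$.

Substitute $s=1+(X-1)(1-w)$, and take the new functions $\Theta=\psi(s)$ and $B=ws^{-2}\psi'(s)$. Then $K_\lambda=-ws^{-2}v'/v$ is bounded by $C$ on $|w|\le1+1/(2X)$. Also $K_\lambda(1)=\lambda\psi'(1)/(1+\lambda)\ge1/2$. Lemma 6 gives $S_1(E)\le CX$, as required. ∎

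Finally, we evaluate the law on three kinds of spectra. The first case recovers the known order $\sqrt{Q\chi}$ and is included for comparison.

**Theorem 3.** *Let Assumption 1 hold, $Q\ge2$ and $\chi\ge100$.*

1. *If $E=[1,\chi]$, then $T_m\asymp\sqrt Q\,(1+\sqrt\chi/m)$.*
2. *If $E=[1,2]\cup[\chi/2,\chi]$ and $1\le m\le c\log\chi$, then $T_m\asymp\sqrt Q\,(\log\chi)^2/m$.*
3. *If $E=\{1,\chi\}$, then $T_1\asymp\sqrt Q\log\chi$, and $O(\log\chi)$ delays suffice. For $m\ge2$, $T_m\asymp\sqrt Q$.*

*Proof.* By Theorem 1, it suffices to estimate $S_m$. Running $m$ steps of a one-message solver in each iteration shows that $S_m\le\max\{1,S_1/m\}$.

*Case 1.* Let $q=(\sqrt\chi-1)/(\sqrt\chi+1)$, and let $\mathrm{Ch}_k$ be the Chebyshev polynomials. A recursion with constant coefficients and one message generates

$$x(k)=2q^k\,\mathrm{Ch}_k\Big(\frac{\chi+1-2\lambda}{\chi-1}\Big)r .$$

Its relative error is at most $2q^k$ on $E$ and equals $q^{2k}$ at $\lambda=0$. Hence $S_1\le C\sqrt\chi$.

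Conversely, the step response of any solver at $k=\lceil2\tau\rceil$ is a polynomial in $\lambda$ of degree at most $4m\tau$. It is at least $0.72$ at zero and has modulus at most $0.28$ on $E$. The extremal property of Chebyshev polynomials gives $m\tau\ge c\sqrt\chi$.

*Upper bounds in Cases 2 and 3.* In Lemma 6 we take $B=wp/\chi'$ and $\Theta=(1-p)/\chi'$, where $p(0)=1$. Then

$$K_\lambda=\frac{wp}{p-1+\chi'/\lambda}.$$

In Case 2, let $\chi'=3\chi/4$. Consider the strip $-\frac14<\operatorname{Re}h<\log(\chi/4)$. The hyperbolic distance between its points $0$ and $\log(\chi/4)-\frac14$ is $2\log\log\chi+O(1)$. So there is a real conformal map $h$ from a disc $|w|<\varrho$ onto the strip that sends $0$ and $1$ to these points, with $\varrho-1\asymp(\log\chi)^{-2}$.

Take $p=e^h$, so that $3/4<|p|<\chi/4$. The number $|\chi'/\lambda-1|$ is at most $1/2$ on the upper band and at least $\chi/3$ on the lower band. Hence the denominator of $K_\lambda$ has no zero, $|K_\lambda|\le3|w|$, and $K_\lambda(1)\ge1/5$. Lemma 6 on $|w|\le(1+\varrho)/2$ gives $S_1\le C(\log\chi)^2$.

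In Case 3, let $\chi'=\chi$ and $p=(1+w/2)^n$, with $n$ chosen so that $\chi/6<p(1)\le\chi/4$. On $|w|\le1+1/(2n)$ we have $0<|p|<0.3\chi$. Thus $K_\chi=w$, $|K_1|\le1$ and $K_1(1)\ge1/7$. Lemma 6 gives settling time $O(n)$ with $O(n)$ delays, and $n\asymp\log\chi$. For $m\ge2$, the filter $(1-\lambda)(1-\lambda/\chi)$ averages exactly, so $S_m=1$.

*Lower bound in Case 2.* Take a solver with settling time $\tau$. Remove from $\Delta(w,\lambda)$ the largest power of $1-w$ that divides it as a polynomial in two variables.

The reduced polynomial $\Delta$ has no zero with $|w|<e^{1/\tau}$ and $\lambda\in E$. Indeed, a zero at $w=1$ would move to a nearby point $w\neq1$ when $\lambda$ varies in its band, contrary to Definition 2. Moreover, $\Delta\Phi_\lambda$ is a polynomial divided by a power of $1-w$, and it vanishes at $w=1$ for all $\lambda\in E$. It therefore vanishes there for every $\lambda$. Since $\Phi_0(1)=1$, we get $\Delta(1,0)=0$.

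Let $\zeta_1(w),\dots,\zeta_m(w)$ be the roots of $\Delta(w,\cdot)$ on the Riemann sphere, counting missing roots as $\infty$. They avoid $E$. At $w=0$ they all equal $\infty$, and at $w=1$ one of them equals $0$.

Let $\omega$ be the harmonic function on the complement of $E$ in the sphere with boundary values $1$ on $[1,2]$ and $0$ on $[\chi/2,\chi]$. The symmetry $\zeta\mapsto\chi/\zeta$ and comparison with the Green function of $[1,2]$ give

$$\epsilon:=\omega(\infty)=1-\omega(0)\le C/\log\chi .$$

Choose $c$ in the statement so that $4m\epsilon\le1$. Define

$$u=\sum_j\omega(\zeta_j),\qquad v=\min_j\big(1-\omega(\zeta_j)\big)\ge1-u .$$

Both functions are positive and continuous, so branch points are removable. Hence $u$ is harmonic and $v$ is superharmonic.

Map the disc onto $\operatorname{Re}s>0$, sending $w=1$ to $s=1$ and $w=0$ to $s=X=\coth(1/(2\tau))\le3\tau$. In this coordinate, $u(X)=m\epsilon$, $v(1)\le\epsilon$ and $u(1)\ge3/4$. Harnack's inequality gives $s_0:=4m\epsilon X\ge3$. It also gives $u\le1/2$, and so $v\ge1/2$, on the hyperbolic disc of radius $\log2$ about $s_0$.

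The minimum principle outside that disc yields

$$\epsilon\ge v(1)\ge\frac1{2\log3}\log\frac{s_0+1}{s_0-1}\ge\frac c{s_0}.$$

Thus $\tau\ge c/(m\epsilon^2)\ge c(\log\chi)^2/m$.

*Lower bound in Case 3.* Take a one-message solver with settling time $\tau$, and let $K_\lambda$ be as in (5). By (8),

$$u:=\frac{K_1}{K_\chi}=\frac{\Delta(w,\chi)}{\chi\,\Delta(w,1)}$$

is holomorphic and has no zero on $|w|\le e^{1/(2\tau)}$. It satisfies $u(1)=1$ and $u(0)=1/\chi$.

By (5), the two functions $K_\lambda/(1+\tau(1-w))$ are bounded by $C$ on this disc, and they equal $1$ at $w=1$. By subharmonicity, the logarithms of their moduli have boundary $L^1$ norm at most $C$ for the harmonic measure at $w=1$. The same then holds for $\log|u|$. The Poisson kernel at $w=1$ is at least $c/\tau$. The mean value property at $w=0$ therefore gives $\log\chi\le C\tau$. ∎

**Remark 3.** The star on $N$ nodes has $E=\{1,N\}$. On it, algorithm (6) solves (1) with complexity $O(\sqrt Q\log N)$, using one gradient and one message per iteration and storing $O(\log N)$ vectors per agent. Bounds based on $\chi$ alone give $\sqrt{QN}$. The matching lower bound in Case 3 holds, for example, on the single vertex-transitive graph formed by two equal cliques with uniform weak links between them.

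## 5. Conclusion

We have shown that the design of constant-parameter algorithms for smooth strongly convex objectives reduces to the design for the unweighted sum of squares. For every spectral set and every message budget, the two optimal complexities differ by the factor $\sqrt{L/\mu}$, up to absolute constants, and algorithm (6) performs the conversion explicitly. The lower bounds do not apply to time-varying parameters. It remains open how the law changes on a single graph that violates Assumption 1, and whether Theorem 2 extends to $m\ge2$.
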